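# STRONG SOLUTIONS OF CONVEX EVOLUTION PROBLEMS WITH ABSOLUTELY CONTINUOUS EPIGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F_t$ be closed convex proper functions on a separable Hilbert space, whose epigraphs move with an integrable speed $b$ in the Hausdorff distance. We prove that the problem $u'+\partial F_t(u)\ni0$, $u(0)=u_0\in\operatorname{dom}F_0$, always has an absolutely continuous solution when the space is finite dimensional. In infinite dimension it has one when $b\in L\log L$, and no weaker Orlicz condition suffices.

## 1. INTRODUCTION

Let $H$ be a real separable Hilbert space and $\Gamma_0(H)$ the set of closed convex proper functions on $H$. Given $F_t\in\Gamma_0(H)$, $0\le t\le T$, we consider

$$u'(t)+\partial F_t(u(t))\ni0,\qquad u(0)=u_0\in\operatorname{dom}F_0 . \tag{1.1}$$

A *strong solution* is an absolutely continuous $u:[0,T]\to H$ that satisfies (1.1) almost everywhere. By monotonicity there is at most one.

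We write $B_\rho$ for the closed ball of radius $\rho$ about the origin and $\delta_C$ for the indicator function of $C$. We put $d(F,G)=\operatorname{haus}(\operatorname{epi}F,\operatorname{epi}G)$, the norm on $H\times\mathbf R$ being $\max\{|x|,|\lambda|\}$. The path $(F_t)$ *has speed* $b$ if

$$d(F_s,F_t)\le\int_s^tb\qquad\text{for all }s\le t. \tag{1.2}$$

Existence theorems for (1.1) are usually stated under conditions of Kenmochi's type, which we write as follows.

**(K)** *For each $\rho>0$ there are nonnegative $a_\rho,b_\rho\in L^1(0,T)$ and $c_\rho\in L^2(0,T)$ such that, whenever $s\le t$ and $x\in\operatorname{dom}F_s\cap B_\rho$, some $\tilde x$ satisfies*

$$|\tilde x-x|\le\int_s^tb_\rho+|F_s(x)|^{1/2}\int_s^tc_\rho,\qquad F_t(\tilde x)\le F_s(x)+(1+|F_s(x)|)\int_s^ta_\rho . \tag{1.3}$$

We call (K) *two-sided* if $c_\rho=0$ and the same holds with $F_s$ and $F_t$ exchanged. A path of integrable speed $b$ satisfies the two-sided condition with $a_\rho=b_\rho=b$.

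Attouch and Wets [2, Remark 4.3] observed that Kenmochi's condition is a form of absolute continuity of $t\mapsto F_t$ for the epigraphical distance. The existence theorems, however, ask that $b_\rho$ be square integrable. *Is absolute continuity itself enough, and if not, what is?* Earlier work follows two routes.

(a) One estimates the *energy* $F_t(u(t))$, and with it $\int|u'|^2$. This is the method of Kenmochi [7], [8], Attouch and Damlamian [1], Yamada [13] and Yotsutani [14]. Their hypotheses vary (a monotone function may replace the primitive of $a_\rho$, for instance), but the coefficients in the first inequality of (1.3) are always at least square integrable.

(b) One estimates the *length* $\int|u'|$. An integrable speed is known to suffice for indicator functions (Moreau [11]) and, in finite dimension, for the translates of a fixed function (Brezis [3, Proposition 3.8]). Kunze and Monteiro Marques [9] treat absolutely continuous paths of maximal monotone operators, for a different distance and under additional hypotheses such as a growth bound on the minimal sections.

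An elementary example shows the difficulty with each route. Take $F(x)=\frac M2\sum_{k\le N}2^kx_k^2$ on $\mathbf R^N$, with $u$ at rest at the minimum. Translate $F$ very quickly by the unit vector $N^{-1/2}(1,\dots,1)$, so that $\int b=1$. The energy becomes arbitrarily large with $M$. The length of the ensuing motion does not depend on $M$, but it does depend on the dimension. Indeed the $k$-th coordinate moves by $(e^{-1}-e^{-2})N^{-1/2}$ between the times $2^{-k}/M$ and $2^{1-k}/M$, so the length exceeds $\sqrt N/5$.

We prove the following, with no interiority or compactness assumption.

- **In finite dimension absolute continuity is enough.** A strong solution exists for every path of integrable speed, and more generally under the two-sided condition (K). It is Lipschitzian if the speed is bounded and $\partial F_0(u_0)\ne\emptyset$ (Theorems 3.1 and 5.1).
- **In any dimension $L\log L$ is enough.** A strong solution exists under (K) as soon as $\int b_\rho\log(1+b_\rho)<\infty$ for each $\rho$ (Theorems 3.2 and 5.1).
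- **In infinite dimension $L\log L$ is the exact threshold.** For a nondecreasing $\Phi\ge0$, the condition $\int\Phi(b)<\infty$ on an integrable speed guarantees a strong solution if and only if $\liminf_{s\to\infty}\Phi(s)/(s\log s)>0$ (Theorems 4.1 and 5.1).

The first statement needs both sides of (K), already in the plane (Proposition 4.3). We do not determine the exact threshold for the one-sided condition in finite dimension, nor the best dependence of the constants on the dimension.

Section 2 treats a geometric model, the descent along a nested family of convex sets that all move. Section 3 contains the existence theorems for nonnegative functions, and Section 4 the counterexamples. In Section 5 we remove the sign restriction and pass to the local condition (K).

## 2. DESCENT ALONG A MOVING CHAIN OF CONVEX SETS

A *chain* in the Euclidean space $\mathbf R^m$ is a nondecreasing family $S=(S(\lambda))_{\lambda\ge0}$ of nonempty closed convex sets. For two chains we put

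$$\Delta(S,S')=\sup_{\lambda\ge0}\operatorname{haus}(S(\lambda),S'(\lambda)).$$

**THEOREM 2.1** *Let $S_t$ be chains in $\mathbf R^m$ with $\Delta(S_s,S_t)\le\int_s^tb$ for $s\le t$, where $b\in L^1(0,T)$. Let $v:[0,T]\to\mathbf R^m$ be absolutely continuous. Suppose that for almost every $t$ there is $\lambda\ge0$ such that $v(t)\in S_t(\lambda)$ and $-v'(t)$ is an outward normal to $S_t(\lambda)$ at $v(t)$. Then, with $C_m$ depending only on $m$,*

$$\int_0^T|v'|\le C_m\Big[\operatorname{dist}(v(0),S_0(0))+\int_0^Tb\Big]. \tag{2.1}$$

For a chain reduced to one set this is, up to the constant, Moreau's estimate [11]. For $b=0$ it is the bound of Manselli and Pucci [10], see also [4]. They use the mean width of the remaining part of the trajectory. We keep their idea of averaging over directions, but need a quantity that depends in a Lipschitzian way on the chain.

PROOF Let $V$ be the function of Lemma 2.2 below. By (ii), $W(t)=V(v(t),S_t)$ is absolutely continuous. For almost every $t$ and all $\tau>0$, the point $v(t)$ is the projection of $v(t)-\tau v'(t)=v(t-\tau)+o(\tau)$ on a set of the chain $S_t$. By (ii) and (iii),

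$$W(t-\tau)\ge W(t)+\gamma\tau|v'(t)|-L\tau b(t)-o(\tau).$$

Thus $\gamma|v'|\le-W'+Lb$ almost everywhere. We integrate and use (i). □

**LEMMA 2.2** *There are constants $L,\gamma>0$, depending only on $m$, and a function $V(x,S)$ of a point and a chain in $\mathbf R^m$ such that*

(i) $0\le V(x,S)\le2\operatorname{dist}(x,S(0))$;

(ii) $|V(x,S)-V(x',S')|\le L\,[\,|x-x'|+\Delta(S,S')\,]$;

(iii) *if $y$ is the projection of $x$ on a set of the chain $S$, then* $V(y,S)\le V(x,S)-\gamma|x-y|$.

PROOF Put $M=4(m+1)$. By a *pair* we mean $(p,\lambda)$ with $p\in S(\lambda)$. For a pair and a unit vector $\varphi$ define

$$\pi(x;p,\lambda)=\sup_{z\in S(\lambda)}\big(|p-z|-|x-z|\big)^+\le|p-x|,$$

$$h(x,\varphi)=\max\Big\{\langle\varphi,x\rangle,\ \sup_{(p,\lambda)}\big[\langle\varphi,p\rangle-M\pi(x;p,\lambda)\big]\Big\}. \tag{2.2}$$

Let $V(x,S)$ be the mean value of $h(x,\cdot)$ on the unit sphere.

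(i) Let $r=\operatorname{dist}(x,S(0))$. Taking for $z$ the projection of $x$ on $S(0)$ gives $|p-x|\le2r+\pi(x;p,\lambda)$. Hence $0\le h(x,\varphi)-\langle\varphi,x\rangle\le2r$, and $\langle\varphi,x\rangle$ has mean zero.

(ii) Clearly $h$ is $M$-Lipschitz in $x$. Let $\Delta=\Delta(S,S')$. Given $p\in S(\lambda)$, choose $p'\in S'(\lambda)$ with $|p-p'|\le\Delta$. Each $z'\in S'(\lambda)$ is within $\Delta$ of some $z\in S(\lambda)$, and

$$|p'-z'|-|x-z'|\le|p-z|-|x-z|+3\Delta .$$

So (ii) holds with $L=1+3M$.

(iii) Let $y\ne x$ be the projection of $x$ on $S(\lambda_1)$. For $\lambda\ge\lambda_1$ the choice $z=y$ gives $\pi(y;p,\lambda)=|p-y|$. Such pairs contribute at most $\langle\varphi,y\rangle$ to $h(y,\varphi)$, and $(y,\lambda_1)$ contributes exactly this. For $\lambda\le\lambda_1$ we have $|y-z|\le|x-z|$ on $S(\lambda)$, so $\pi(y;p,\lambda)\ge\pi(x;p,\lambda)$. Therefore

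$$h(y,\varphi)\le\sup_{(p,\lambda),\ \lambda\le\lambda_1}\big[\langle\varphi,p\rangle-M\pi(x;p,\lambda)\big]\le h(x,\varphi). \tag{2.3}$$

From now on all pairs have $\lambda\le\lambda_1$, so that $|p-x|\ge|y-x|>0$. Put $e_p=(p-x)/|p-x|$. Call a pair *good* if $M\pi(x;p,\lambda)\le2|p-x|$. The pair $(y,\lambda_1)$ is good. If $(p,\lambda)$ and $(q,\lambda')$ are good and $\lambda'\le\lambda$, then $q\in S(\lambda)$, and

$$|q-x|-\langle p-x,e_q\rangle\le|p-q|\le|q-x|+\frac2M|p-x| .$$

Thus $\langle e_p,e_q\rangle\ge-2/M$.

Let $D$ be the closure of the set of vectors $e_p$ that come from good pairs, and $w$ the point of least norm in its convex hull. We use the Carathéodory argument familiar from [5]: since $w$ is a convex combination of $m+1$ points of $D$,

$$|w|^2\ge\frac1{m+1}-\frac2M=\frac2M .$$

Moreover $\langle w,e\rangle\ge|w|^2$ for $e\in D$. Put $\kappa=(2M)^{-1/2}$. For $\varphi$ in the spherical cap $\big|\varphi+w/|w|\big|\le\kappa$ we get $\langle\varphi,e\rangle\le-\kappa$ on $D$.

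For such $\varphi$, the bracket in (2.3) is at most $\langle\varphi,x\rangle-\kappa|p-x|$ if the pair is good, and at most $\langle\varphi,x\rangle-|p-x|$ if it is not. Hence

$$h(y,\varphi)\le h(x,\varphi)-\kappa|x-y|$$

on the cap. With (2.3) this gives (iii), where $\gamma$ is $\kappa$ times the normalized measure of the cap. □

## 3. STRONG SOLUTIONS OF THE EVOLUTION PROBLEM

We say that **(K₀)** holds if $F_t\ge0$ for all $t$, and (K) holds with functions $a,b,c$ independent of $\rho$. We assume (K₀) throughout this section and put $\Gamma=\exp\int_0^T(a+c^2)$.

For $\mu>0$ let

$$F_t^\mu(x)=\min_y\Big[F_t(y)+\frac1{2\mu}|x-y|^2\Big]$$

be the Moreau–Yosida approximation. Recall from [3] that $F^\mu_t$ increases to $F_t$ as $\mu\downarrow0$ and has a $1/\mu$-Lipschitz gradient. The vector $\xi=\nabla F_t^\mu(x)$ satisfies

$$\xi\in\partial F_t(x-\mu\xi),\qquad\mu|\xi|^2\le2F_t^\mu(x),\qquad|\xi|\le|\zeta|\ \text{ for all }\zeta\in\partial F_t(x). \tag{3.1}$$

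By Lemma 3.3 below, $t\mapsto F_t^\mu(x)$ has bounded variation. So $t\mapsto\nabla F_t^\mu(x)$ is bounded and measurable, and the equation

$$u_\mu'=-\xi_\mu,\qquad\xi_\mu(t)=\nabla F_t^\mu(u_\mu(t)),\qquad u_\mu(0)=u_0$$

has a unique Lipschitzian solution. We write $g_\mu=|\xi_\mu|$. By Lemma 3.4, existence for (1.1) reduces to estimates of $g_\mu$ that are uniform in $\mu$.

**THEOREM 3.1** *Let $H=\mathbf R^n$, and let $F_t\ge0$ have speed $b\in L^1(0,T)$.*

(i) *Problem (1.1) has a strong solution, and*

$$\int_0^T|u'|\le C_n\Big[T+F_0(u_0)+\int_0^Tb\Big]. \tag{3.2}$$

(ii) *If $b$ is bounded and $\xi_0\in\partial F_0(u_0)$, then*

$$\|u'\|_\infty\le C_n\,\big[\,1+|\xi_0|+\|b\|_\infty\big]. \tag{3.3}$$

*The constant $C_n$ depends only on $n$.*

PROOF The epigraph of $F_t^\mu$ is the sum of $\operatorname{epi}F_t$ and a fixed set. Hence $(F_t^\mu)$ also has speed $b$.

(i) Consider in $\mathbf R^{n+1}$ the chains

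$$S_t(\lambda)=\{(x,y):F_t^\mu(x)-y\le\lambda-T\}.$$

These sets are vertical translates of $\operatorname{epi}F_t^\mu$, so $\Delta(S_s,S_t)\le\sqrt2\int_s^tb$. The curve $v(t)=(u_\mu(t),t)$ has $-v'=(\xi_\mu,-1)$. This vector is normal at $v(t)$ to $S_t(\lambda)$ for $\lambda=F_t^\mu(u_\mu(t))-t+T\ge0$. Also $\operatorname{dist}(v(0),S_0(0))\le T+F_0(u_0)$. Theorem 2.1 gives (3.2) for $u_\mu$, and Lemma 3.4 applies with $c=0$.

(ii) It suffices to bound $g_\mu$. We drop the subscript $\mu$ and put $\beta=\|b\|_\infty$, $L=1+|\xi_0|+\beta$ and $E(t)=F_t^\mu(u(t))$.

Each point of $\operatorname{epi}F^\mu_t$ is within $\beta|t-s|$ of $\operatorname{epi}F^\mu_s$. Hence, for all $s,t,x,y$,

$$F_t^\mu(y)\ge F_s^\mu(x)+\langle\nabla F_s^\mu(x),y-x\rangle-\beta|t-s|\,(1+|\nabla F_s^\mu(x)|).$$

It follows that $F_t^\mu(x)$ is continuous in $(t,x)$. By convexity so is its gradient, and so $g$ is continuous. Along the trajectory the inequality reads

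$$E(t)\ge E(s)+\langle\xi(s),u(t)-u(s)\rangle-\beta|t-s|\,(1+g(s)). \tag{3.4}$$

Thus $E$ is Lipschitzian, and letting $t\to s$ from both sides gives

$$|E'+g^2|\le\beta(1+g)\quad\text{a.e.} \tag{3.5}$$

Fix $t_0>0$, and let $Q^2$ be the mean value of $g^2$ on $[0,t_0]$. From (3.5), and (3.4) with $s=0$,

$$Q^2\le(g(0)+\beta)Q+\beta(2+g(0))\le LQ+L^2 .$$

So $Q<2L$.

Suppose $2L\le\Lambda<g(t_0)$, and let $h$ be the largest number in $]0,t_0]$ with $\int_{t_0-h}^{t_0}g^2\ge\Lambda^2h$. Then $h<t_0$, equality holds, and $g(t_0-h)\le\Lambda$. Put

$$\zeta=\xi(t_0-h),\qquad y=u(t_0-h)-u(t_0),\qquad e=E(t_0-h)-E(t_0).$$

We have $|\zeta|\le\Lambda$, $|y|\le\Lambda h$ and, by (3.5), $|e-\Lambda^2h|\le2\beta\Lambda h$. Inequality (3.4) with $s=t_0-h$, $t=t_0$ gives

$$\langle\zeta,y\rangle\ge\Lambda^2h-4\beta\Lambda h .$$

Let $\bar h,\bar\zeta,\bar y,\bar e$ correspond to a second value $\bar\Lambda\in\,]\Lambda,g(t_0)[$. Then $\bar h\le h$. Inequality (3.4) with $s=t_0-\bar h$, $t=t_0-h$ gives

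$$\langle\bar\zeta,y\rangle\le e-\bar e+\bar\Lambda^2\bar h+2\beta\bar\Lambda h\le\Lambda^2h+6\beta\bar\Lambda h .$$

Consequently

$$\Big|\frac\zeta\Lambda-\frac{\bar\zeta}{\bar\Lambda}\Big|\ge\Big\langle\frac\zeta\Lambda-\frac{\bar\zeta}{\bar\Lambda},\frac y{\Lambda h}\Big\rangle\ge1-\frac\Lambda{\bar\Lambda}-\frac{10\beta}\Lambda .$$

The values $\Lambda=40\cdot2^iL$, $i\ge0$, that lie below $g(t_0)$ therefore give points of the unit ball of $\mathbf R^n$ at mutual distances at least $1/4$. There are at most $9^n$ such points, so $g(t_0)\le40\cdot2^{9^n}L$. □

In infinite dimension we return to the energy, but measure it with a variable Moreau–Yosida parameter. The parameter grows when $b$ is large and relaxes afterwards.

**THEOREM 3.2** *Let $H$ be any separable Hilbert space. Assume* (K₀) *with $\int_0^Tb\log(1+b)<\infty$. Then (1.1) has a strong solution.*

PROOF Put $E_0=1+F_0(u_0)$ and $I(\Lambda)=\int_0^Tb\min\{b,\Lambda\}$. We shall prove that, for all $\mu,\Lambda>0$,

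$$\int_0^T\min\{g_\mu,\Lambda\}^2\le14\,\Gamma\,[E_0+I(\Lambda)]. \tag{3.6}$$

As in the rising sun lemma of F. Riesz [12], define

$$q(t)=\max_{0\le s\le t}\int_s^t\Big(\frac b\Lambda-1\Big),\qquad\Omega=\{q>0\}.$$

The function $q$ is nonnegative and absolutely continuous. Almost everywhere on $\Omega$ we have $q'=b/\Lambda-1$. Almost everywhere off $\Omega$ we have $q'=0$ and $b\le\Lambda$. Since $q(T)\ge0$,

$$\Lambda|\Omega|\le\int_\Omega b\le\int_{\{b>\Lambda/2\}}b+\frac\Lambda2|\Omega| .$$

Hence $\int_\Omega b\le2\int_{\{b>\Lambda/2\}}b$, and

$$\Lambda^2|\Omega|\le\Lambda\int_\Omega b\le4I(\Lambda),\qquad\int_{\Omega^c}b^2\le I(\Lambda). \tag{3.7}$$

Apply Lemma 3.3 with $v=u_\mu$ and $\lambda=\mu+q$, and let $W,\eta$ be as defined there. By (3.1) and the monotonicity of $\partial F_t$,

$$q\,\langle\xi_\mu-\eta,\eta\rangle\ge\mu|\xi_\mu-\eta|^2 .$$

So $\langle\eta,u_\mu'\rangle\le-|\eta|^2$ on $\Omega$, and there (3.8) gives

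$$W'\le-\frac12|\eta|^2+cW^{1/2}|\eta|+b\Big(|\eta|-\frac{|\eta|^2}{2\Lambda}\Big)+a(1+W)\le\frac{\Lambda b}2+(a+c^2)(1+W).$$

Off $\Omega$ we have $\eta=\xi_\mu$, and (3.8) gives

$$W'\le-\frac14g_\mu^2+\frac12b^2+(a+c^2)(1+W).$$

Multiply by $\exp(-\int_0^t(a+c^2))$ and integrate. As $W\ge0$,

$$\int_{\Omega^c}g_\mu^2\le4\Gamma\Big[E_0+\frac12\int_{\Omega^c}b^2+\frac\Lambda2\int_\Omega b\Big]\le4\Gamma E_0+10\,\Gamma I(\Lambda).$$

Adding $\Lambda^2|\Omega|$ and using (3.7), we obtain (3.6).

For $k\ge1$, Chebyshev's inequality now yields

$$\int_0^T(g_\mu-k)^+=\int_k^\infty|\{g_\mu>\Lambda\}|\,d\Lambda\le14\,\Gamma\Big[\frac{E_0}k+\int_0^Tb\,\psi(b/k)\Big],$$

where $\psi(s)=s$ for $s\le1$ and $\psi(s)=1+\log s$ for $s\ge1$. The right side does not depend on $\mu$, and tends to $0$ as $k\to\infty$ by dominated convergence. The $g_\mu$ are thus uniformly integrable, and Lemma 3.4 applies. □

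Call a real function $W$ *upper absolutely continuous* if $W(t)-W(s)\le\int_s^tf$ for some $f\in L^1$ and all $s\le t$. It is then the sum of an absolutely continuous function and a nonincreasing one. So $W(t)-W(s)\le\int_s^tW'$, and Gronwall's lemma applies to it.

**LEMMA 3.3** *Assume* (K₀). *Let $v:[0,T]\to H$ and $\lambda:[0,T]\to\,]0,\infty[$ be absolutely continuous. Put $W(t)=F_t^{\lambda(t)}(v(t))$ and $\eta(t)=\nabla F_t^{\lambda(t)}(v(t))$. Then $W$ is upper absolutely continuous, and almost everywhere*

$$W'\le\langle\eta,v'\rangle-\frac{\lambda'}2|\eta|^2+(b+cW^{1/2})|\eta|+a(1+W). \tag{3.8}$$

PROOF Fix $s$ and let $y=v(s)-\lambda(s)\eta(s)$, so that $F_s(y)\le W(s)$. Applying (1.3) to $y$, we get for $t\ge s$

$$W(t)\le F_s(y)+(1+W(s))\int_s^ta+\frac1{2\lambda(t)}\Big(|v(t)-y|+\int_s^tb+W(s)^{1/2}\int_s^tc\Big)^2,$$

with equality at $t=s$. The case $s=0$ shows that $W$ is bounded, and then so is $\eta$ by (3.1). Hence

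$$W(t)-W(s)\le C\int_s^t(a+b+c+|v'|+|\lambda'|).$$

Comparing the right derivatives of the two sides of the first inequality at $t=s$ gives (3.8). □

**LEMMA 3.4** *Assume* (K₀), *and let $(g_\mu)_{0<\mu\le1}$ be bounded in $L^1$. Suppose either that this family is uniformly integrable, or that $c=0$. Then $u_\mu$ converges uniformly to a strong solution of (1.1) as $\mu\to0$.*

PROOF *Convergence.* Let $E=F_t^\mu(u_\mu)$ and $Y=(1+E)^{1/2}$. For every $k>0$, (3.8) gives

$$E'\le\frac{k^2}2+(b-k)^+g_\mu+(a+c^2)(1+E).$$

By (3.1), $g_\mu\le(2/\mu)^{1/2}Y$. Hence $Y'\le k^2+(2\mu)^{-1/2}(b-k)^++(a+c^2)Y$, and

$$\mu g_\mu\le(2\mu)^{1/2}Y\le\Gamma\Big[(2\mu)^{1/2}\big(1+F_0(u_0)+k^2T\big)+\int_0^T(b-k)^+\Big].$$

Since $k$ is arbitrary, $\mu g_\mu\to0$ uniformly. By monotonicity,

$$\frac12\frac d{dt}|u_\mu-u_\nu|^2\le(g_\mu+g_\nu)(\mu g_\mu+\nu g_\nu).$$

So $u_\mu$ converges uniformly to a continuous function $u$. By (3.1), $u(t)$ lies in the closure of $\operatorname{dom}F_t$ for every $t$.

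*A limit inequality.* Along a subsequence, the measures $(g_\mu+1+b)\,dt$ converge weakly* to a finite measure $\sigma\ge(1+b)\,dt$ on $[0,T]$.

Fix $s<T$ and $z\in\operatorname{dom}F_s$. By (1.3) there is a function $\omega(t)$, tending to $0$ as $t\downarrow s$, such that for each $\tau\in[s,t]$ some $z_\tau$ satisfies $|z_\tau-z|\le\omega(t)$ and $F_\tau(z_\tau)\le F_s(z)+\omega(t)$. For $\mu\le\nu$, convexity gives

$$\frac12\frac d{d\tau}|u_\mu-z|^2\le F_s(z)-F_\tau^\nu(u_\mu)+\omega(t)(1+g_\mu).$$

We integrate and let $\mu\to0$:

$$\frac12|u(t)-z|^2-\frac12|u(s)-z|^2\le\int_s^t\big[F_s(z)-F_\tau^\nu(u(\tau))\big]d\tau+\omega(t)\,\sigma([s,t]). \tag{3.9}$$

*Absolute continuity of $u$.* This is clear if the $g_\mu$ are uniformly integrable, so let $c=0$. As $u$ is continuous and $|u(t)-u(s)|\le\sigma([s,t])$, we can write $du=w\,d\sigma$.

We use the differentiation theorem for measures on the line, which is valid for one-sided intervals. For almost every $s\in\,]0,T[$ with respect to the singular part of $\sigma$,

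$$\frac{du(J)}{\sigma(J)}\to w(s),\qquad\frac1{\sigma(J)}\int_J(1+b)\to0$$

as $J=[s,t]$ or $J=[r,s]$ shrinks to $s$. At such a point, divide (3.9) by $\sigma([s,t])$ and let $t\downarrow s$. We find

$$\langle w(s),u(s)-z\rangle\le0\qquad\text{for all }z\in\operatorname{dom}F_s .$$

For $r<s$, condition (1.3) with $c=0$ gives $\operatorname{dist}(u(r),\operatorname{dom}F_s)\le\int_r^sb$. Therefore

$$\langle w(s),u(s)-u(r)\rangle\le|w(s)|\int_r^sb .$$

Dividing by $\sigma([r,s])$ and letting $r\uparrow s$, we get $w(s)=0$. So $du$ has no singular part.

*The equation.* For Lebesgue almost every $s$, the derivative $u'(s)$ exists, $\sigma([s,t])=O(t-s)$, and $s$ is a Lebesgue point of $\tau\mapsto F_\tau^\nu(u(\tau))$ for all $\nu=1,\frac12,\frac13,\dots$ Divide (3.9) by $t-s$, let $t\downarrow s$, and then let $\nu\to0$. This gives

$$\langle u'(s),u(s)-z\rangle\le F_s(z)-F_s(u(s))\qquad\text{for all }z\in\operatorname{dom}F_s,$$

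that is, $-u'(s)\in\partial F_s(u(s))$. □

## 4. SHARPNESS OF THE CONDITIONS ON THE SPEED

**THEOREM 4.1** *Let $H$ be infinite dimensional and $T>0$. Let $\Phi:[0,\infty[\,\to[0,\infty[$ satisfy*

$$\liminf_{s\to\infty}\frac{\Phi(s)}{s\log s}=0 .$$

*There is a path of nonnegative functions $F_t\in\Gamma_0(H)$ with $F_0=\delta_{\{0\}}$, of speed $b\in L^1(0,T)$ with $\int_0^T\Phi(b)<\infty$, for which (1.1) has no strong solution.*

In the example of the introduction, $N$ time scales increased the length by a factor $\sqrt N$. Here we need a factor $N$. It comes from convex hulls of moving points: many points may move at once, and their hull is no faster than the fastest of them.

PROOF Fix $N\ge9$, and take $m,r,\ell_k,P_k,G_s$ from Lemma 4.2 below. Extend the family to $-r\le s\le0$ by

$$G_s(x)=G_0\Big(\frac x{1+s/r}\Big),\qquad G_{-r}=\delta_{\{0\}} .$$

Property (ii) of the lemma remains true, and $0$ minimizes $G_s$ for $s\le0$.

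Let $s(t)$ travel from $-r$ to $m$ and back to $-r$ with a velocity $v\ge320\cdot4^N$. On the way up it stops at each integer $k=1,\dots,m$ for a time $\ell_k^3$. The distance covered is at most $20\cdot2^N$, and the total duration is at most $8^N$. The path $G_{s(t)}$ has speed $8v$ while $s$ moves, and speed $0$ during the stops.

Let $u$ be a strong solution for this path. It stays at $0$ until $s$ reaches $0$. Let $\bar u$ start at $0$, go from $P_{k-1}$ to $P_k$ during the $k$-th stop as in (iii), and be at rest otherwise. During the stops $|u-\bar u|$ does not increase. Between them, by (i),

$$\frac d{dt}|u-\bar u|^2\le2\,[G_s(\bar u)-G_s(u)]\le2(r+2).$$

Up to the end of the last stop we thus have $|u-\bar u|^2\le2(r+2)m/v\le1/16$. So the length of $u$ is at least

$$\sum_{k=1}^m\Big(\ell_k-\frac12\Big)\ge\frac12\sum_{k=1}^m\ell_k=N2^{N-2}.$$

Now rescale, with $\kappa=(N2^N)^{-1}$ and $\tau=16^{-N}$:

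$$F_t(x)=\frac{\kappa^2}\tau\,G_{s(t/\tau)}(x/\kappa).$$

Solutions become $\kappa u(t/\tau)$. Since (ii) involves no vertical displacement, the new path has a speed $b$ with the two values $0$ and $\beta=8v\kappa/\tau$. Any $\beta\ge64^N$ is obtained from an admissible $v$.

We have built a *block* with the following properties. It begins and ends with $\delta_{\{0\}}$, it lasts at most $2^{-N}$, and $\int b\le160/N$. Every strong solution on it has length at least $1/4$. Such a solution vanishes at both ends, because the domains shrink to $\{0\}$ there.

Choose $\beta_i\to\infty$ with $\Phi(\beta_i)\le2^{-i}\beta_i\log\beta_i$. We may assume that the integers $N_i=\lfloor\log_{64}\beta_i\rfloor$ satisfy $N_i\ge9$, $\sum1/N_i<\infty$ and $\sum2^{-N_i}\le T$. Place the corresponding blocks one after another, and put $F_t=\delta_{\{0\}}$ for the remaining times. Then $b\in L^1$, and

$$\int_0^T\Phi(b)\le T\Phi(0)+\sum_i\frac{160}{N_i}\,\frac{\Phi(\beta_i)}{\beta_i}<\infty .$$

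A strong solution would have infinite length, which is impossible. □

**LEMMA 4.2** *Let $H$ be infinite dimensional, $m=2^N-1$ and $r=9\cdot2^N$. Let $\ell_k$ be the largest power of $2$ dividing $k$. There are functions $G_s\in\Gamma_0(H)$, $0\le s\le m$, and points $P_0=0,P_1,\dots,P_m$ of $B_r$ such that*

(i) $\operatorname{dom}G_s=B_r$, $\ 0\le G_s\le r+2$ *on* $B_r$, *and* $G_0(0)=0$;

(ii) *for all $s,s'$ and $x\in\operatorname{dom}G_s$ there is $x'$ with $|x'-x|\le8|s'-s|$ and $G_{s'}(x')\le G_s(x)$;*

(iii) *for $k=1,\dots,m$ we have $|P_k-P_{k-1}|=\ell_k$, and the uniform motion from $P_{k-1}$ to $P_k$ in time $\ell_k^3$ solves $u'+\partial G_k(u)\ni0$.*

PROOF Take orthonormal vectors $e_1,\dots,e_m$ and put $P_k=\sum_{j\le k}\ell_je_j$. Then $|P_k|\le2^N$. We agree that $P_{-1}=0$, $\ell_0=\infty$ and $1/\ell_0=0$. With $\chi(\theta)=\min\{1,(2\theta-1)^+\}$, define for $i=0,\dots,m$

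$$w_i(s)=\sum_{1\le j\le m,\ j\ne i,\ \ell_j\le\ell_i}2\ell_j\,\chi\Big(\frac{|s-i|}{|j-i|}\Big)\,e_j .$$

For each $j$ in this sum, $\nu=|j-i|/\ell_j$ is a positive integer. The $j$-th coordinate has a nonzero derivative only when $|s-i|<\nu\ell_j<2|s-i|$, and that derivative has modulus $4/\nu$. Given $s$ and $\nu$, at most one power of $2$ can serve as $\ell_j$, so at most two indices $j$ occur. Hence, almost everywhere,

$$|w_i'(s)|^2\le32\sum_{\nu\ge1}\nu^{-2}<64 . \tag{4.1}$$

Since $w_i(i)=0$, we also have $|w_i(s)|\le8m$.

Let $K_s\subset B_r\times[0,r+2]$ be the convex hull of $B_r\times\{r+2\}$ and of the points

$$\big(P_{i-1}+w_i(s),\,2/\ell_i\big),\qquad\big(P_i+w_i(s),\,1/\ell_i\big),\qquad i=0,\dots,m. \tag{4.2}$$

The set $K_s$ is weakly compact. Define $G_s$ by $\operatorname{epi}G_s=K_s+\{0\}\times\mathbf R_+$. Then (i) is clear. Property (ii) follows from (4.1) by keeping the coefficients of a convex combination fixed.

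For (iii), consider the affine function

$$A_k(x)=\frac{2\ell_k-\langle e_k,x\rangle}{\ell_k^2}.$$

It is at most $r+2$ on $B_r$. We compare it with the heights of the points (4.2) at $s=k$.

- If $i=k$, both points lie on the graph of $A_k$.
- If $i\ne k$ and $\ell_i\ge\ell_k$, their $k$-th coordinate is at least $2\ell_k$, so $A_k\le0$ there.
- If $\ell_i<\ell_k$, their $k$-th coordinate is nonnegative, so $A_k\le2/\ell_k\le1/\ell_i$ there.

Thus $A_k\le G_k$, with equality on the segment $[P_{k-1},P_k]$. On this segment $-e_k/\ell_k^2\in\partial G_k$, which is (iii). □

The one-sided condition (K) lets $F_t$ decrease at no cost. This is enough to destroy the conclusion of Theorem 3.1.

**PROPOSITION 4.3** *There are functions $F_t\in\Gamma_0(\mathbf R^2)$ that satisfy* (K₀) *with $a=c=0$ and $b\in L^1$, and for which (1.1) has no strong solution.*

PROOF Let $o,o'$ be points at a distance $\varepsilon>0$. We build a block from $\delta_{\{o\}}$ to $\delta_{\{o'\}}$, of arbitrarily short duration and with $\int b=2\varepsilon$, on which the solution has length at least $1$. It then suffices to join such blocks with $\sum\varepsilon<\infty$, and to end with the indicator function of the limit point.

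Identify $\mathbf R^2$ with $\mathbf C$ and take $o'=0$. Let $M$ be large. First lower $\delta_{\{o\}}$ to the function $M|x-o|+\delta_{o+B_\varepsilon}(x)$, and translate its center to $0$ with velocity $2M$. This costs $\int b=\varepsilon$. The solution follows with velocity $M$ and reaches $x_0=o/2$.

Next take a small $\alpha>0$ and $\zeta\in\mathbf C$ with $|\zeta|=\alpha$ and $\operatorname{Re}\zeta=2\alpha^2$. Put $x_k=(1-\zeta)^kx_0$. Since $|1-\zeta|^2=1-3\alpha^2$, this polygon has length at least $|x_0|/(3\alpha)$. Fix $\alpha$ and $m$ so that its first $m$ sides have total length at least $1$.

Let $\theta_k$ be the unit vector along $x_{k-1}-x_k$. On the $k$-th side, $\langle\theta_k,x\rangle\ge\alpha|x_{k-1}|\ge\alpha|x|$. So the flow of

$$M\alpha^k\max\{\langle\theta_k,x\rangle,\ \alpha|x|\}+\delta_{B_\varepsilon}(x)$$

runs through that side with velocity $M\alpha^k$. These functions lie below $M|\cdot|+\delta_{B_\varepsilon}$ and decrease with $k$. We may therefore use them in turn, for $k=1,\dots,m$, with $b=0$.

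Finally, keep the last function and shrink the disc $B_\varepsilon$ to $\{0\}$ in time $1/M$. This again costs $\varepsilon$. The total duration is $O(1/M)$. □

REMARK 4.4 Theorem 3.1(ii) also fails in infinite dimension. On $\ell^2$ let $F(x)=\frac12\sum_{k\ge1}2^kx_k^2$, and let $f=e_k$ on $]1-2^{1-k},1-2^{-k}[$. The path $F_t=F(\cdot+\int_0^tf)$, $0\le t\le1$, has speed $1$. For $u_0=0$, the $k$-th coordinate of $u'(t)$ has modulus at least $e^{-1}(1-e^{-1})$ once $t\ge1-2^{-k}$. So $u'$ is unbounded.

## 5. KENMOCHI'S CONDITION AND THE EPIGRAPHICAL DISTANCE

We now allow functions of any sign and coefficients that depend on $\rho$.

**THEOREM 5.1** *Let $F_t\in\Gamma_0(H)$ satisfy* (K), *and let $u_0\in\operatorname{dom}F_0$. Problem (1.1) has a strong solution in each of the following cases:*

(a) $\int_0^Tb_\rho\log(1+b_\rho)<\infty$ *for every* $\rho$;

(b) *$H$ is finite dimensional and* (K) *is two-sided.*

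*In case* (b) *the solution is Lipschitzian if each $a_\rho$ and $b_\rho$ is bounded and $\partial F_0(u_0)\ne\emptyset$.*

The proof relies on convex combinations with a point where the constraints hold strictly, as in [2, Lemma 3.3 and Theorem 3.10].

PROOF *Uniform bounds.* Applying (1.3) with $s=0$ and $x=u_0$, we find $R_0$ and points $z_t$, with $z_0=u_0$, such that

$$|z_t|\le R_0-1,\qquad F_t(z_t)\le R_0-1 .$$

Divide $[0,T]$ into finitely many intervals on each of which $\int a_{R_0}\le1/2$. Suppose $|x|\le R_0$ and $F_s(x)=-\lambda<0$, and let $t$ be the right end of the interval containing $s$. Then (1.3) gives $\tilde x$ with $|\tilde x|\le C(1+\lambda^{1/2})$ and $F_t(\tilde x)\le(1-\lambda)/2$. These finitely many $F_t$ have affine minorants, so $\lambda$ is bounded independently of $s$ and $x$. By convexity along the rays from $z_t$, there is $\alpha$ such that

$$F_t(x)\ge-\alpha(1+|x|)\qquad\text{for all }t,x. \tag{5.1}$$

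*Truncation.* For $R\ge R_0$ put

$$G_t=F_t+\delta_{B_R}+1+\alpha(1+R)\ge1,\qquad f_R=a_R+b_R+c_R .$$

Let $x\in\operatorname{dom}G_s$, let $\tilde x$ be given by (1.3), and let $\theta$ be the bound for $|\tilde x-x|$ stated there. The point $\hat x=(\tilde x+\theta z_t)/(1+\theta)$ lies in $B_R$, and

$$|\hat x-x|\le(1+2R)\theta,\qquad G_t(\hat x)\le G_s(x)+(1+|F_s(x)|)\int_s^ta_R+\theta\,G_t(z_t). \tag{5.2}$$

Since $|F_s(x)|\le C_RG_s(x)$, the family $(G_t)$ satisfies (K₀) with constant multiples of $f_R,b_R,c_R$ in place of $a,b,c$.

In case (b) this also holds with $s$ and $t$ exchanged. So for any $s,t$ and $(x,\lambda)\in\operatorname{epi}G_s$ there is $\hat x\in B_R$ with

$$|\hat x-x|\le\varepsilon,\qquad G_t(\hat x)\le\lambda+(1+\lambda)\varepsilon,\qquad\text{where }\varepsilon=C_R\Big|\int_s^tf_R\Big| .$$

The point $\bar x=(\hat x+\varepsilon z_t)/(1+\varepsilon)$ satisfies $|\bar x-x|\le(1+2R)\varepsilon$ and $G_t(\bar x)\le\lambda+\varepsilon(1+G_t(z_t))$. Thus a constant multiple of $f_R$ is a speed for $(G_t)$.

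Theorem 3.2 in case (a), and Theorem 3.1 in case (b), give a strong solution $u$ for $(G_t)$. It is Lipschitzian under the additional hypotheses of the statement.

*Removal of the truncation.* It remains to bound $u$ independently of $R$. Let

$$D_t=\{x\in B_{R_0}:F_t(x)\le R_0\}.$$

For $s\le t$ and $x\in D_s$, (5.1) and (5.2) with $R=R_0$ give $\hat x\in B_{R_0}$ such that $|\hat x-x|\le\varepsilon$ and $F_t(\hat x)\le R_0+\varepsilon$, where $\varepsilon=C\int_s^tf_{R_0}$. Then $(\hat x+\varepsilon z_t)/(1+\varepsilon)\in D_t$, so $\operatorname{dist}(x,D_t)\le(1+2R_0)\varepsilon$.

Put $r(t)=\operatorname{dist}(u(t),D_t)$, and let $p(t)$ be the projection of $u(t)$ on $D_t$. For $s\le t$,

$$r(t)\le|u(t)-p(s)|+C\int_s^tf_{R_0}.$$

Hence $r$ is upper absolutely continuous, $r(0)=0$, and almost everywhere

$$rr'\le\langle u',u-p\rangle+Cf_{R_0}r\le F_t(p)-F_t(u)+Cf_{R_0}r\le R_0+\alpha(1+R_0+r)+Cf_{R_0}r .$$

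None of these constants depends on $R$, so Gronwall's lemma gives the required bound. For $R$ large, $u$ stays in the interior of $B_R$, where $\partial G_t=\partial F_t$. □

REMARK 5.2 Theorem 5.1 localizes the hypothesis in $x$. It cannot also be localized in the values of $F_t$, as is done in the truncated distances $d_\rho$ of [2], which only involve the parts of the epigraphs in a ball of radius $\rho$ (see also [6]). On $\mathbf R$ take $F_t(x)=|x|/\sqrt{1-t}$ for $t<1$, and $F_t=\delta_{\{0\}}$ for $1\le t\le2$. Then

$$d_\rho(F_s,F_t)\le\rho\,\Big|\sqrt{(1-s)^+}-\sqrt{(1-t)^+}\Big|,$$

so the path is absolutely continuous for every $d_\rho$. Yet the solution with $u_0=3$ equals $1+2\sqrt{1-t}$ for $t<1$, and would have to jump to $0$ at $t=1$.
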